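# Deterministic Resilient Dynamic Average Consensus with Constant-Size Broadcasts: A Sharp Factor of Two for Individual Trusted Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time dynamic average consensus (DAC) with any number of Byzantine agents. The trusted agents form a connected dominating set, and the first order differences of the good agents' signals differ by at most a known constant $\theta$. For $N$ good agents, Bhattacharyya and Kalaimani gave a bound on the error in tracking the trusted average that grows at least exponentially in $N^2$. For every integer $q\ge2$, we give a deterministic algorithm whose error at agent $i$ is, after finite time, at most $(1+4/q)\theta(\mu_i+\nu)$. Here $\mu_i$ is the mean distance from $i$ to the trusted agents through trusted relays, and $\nu$ is its minimum over trusted $i$. Messages have $O(q^2\log q)$ bits on every network. Each trusted agent is then within a factor $2+8/q$ of the least worst-case error it could attain with unlimited messages. We also prove that no deterministic algorithm with broadcasts of a fixed length guarantees a constant factor below $2$ to every trusted agent on every network.

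## I. INTRODUCTION

In *dynamic average consensus*, agents use local communication to follow the average of their time-varying reference signals [1], [2]. A survey is given in [3]. The tracking error has two basic causes: information needs time to cross the network, and messages can carry only part of it.

Attacks add a further difficulty. False data injection in DAC is treated in [4]. For Byzantine agents, Yuan and Ishii [5] give a graph condition and error bounds for following a single moving leader when the number of adversaries is locally bounded. For static consensus, Abbas et al. [6] tolerate any number of adversaries by using *trusted* agents that form a connected dominating set.

The closest work is by Bhattacharyya and Kalaimani [7], who carry the trusted agent approach over to DAC. Their ResDAC algorithm exchanges real numbers, and their Theorem 1 bounds its asymptotic error by

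$$\theta(N-1)\big(1+\alpha^{1-N(N+1)/2}\big)+e_0. \tag{1}$$

Here $\alpha=1/(1+d^{\rm in}_{\max})$, $d^{\rm in}_{\max}$ is the largest in-degree, and $e_0$ is an initialization error that never decays. We know of no later improvement of (1) for this problem. Our contributions are as follows.

- Under the graph and signal assumptions of [7], we obtain the bound $(1+4/q)\theta(\mu_i+\nu)$ after finite time (Theorem 1). It is at most $(1+4/q)\theta(N-1)$ and has no initialization term. The number of bits per message depends only on $q$. Unlike ResDAC, our algorithm uses the value of $\theta$, a round counter, and memory.
- With unlimited messages, the optimal error at agent $i$ is $\theta\mu_i$ (Proposition 1, an elementary benchmark). We prove that, for every fixed message length, there are networks on which every deterministic broadcast algorithm pays essentially the whole additional term $\theta\nu$ at some agent (Theorem 2).
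- Hence the best factor guaranteed to each trusted agent, over all networks, is at least $2$ for every fixed message length and tends to $2$ as that length grows (Corollary 1).

Several ingredients are borrowed. Routing along a shortest path tree rooted at a median goes back to Wong [8]. Differential quantization for consensus appears in [9], and modulo coding in [10]. Flooding extreme values and taking their midpoint is used for static consensus in [11]. Our lower bound combines message collisions, as in deterministic streaming bounds [12], with sunflowers in the sense of [13]. It forces a threefold delay, which recalls the stretch-three barrier in compact routing [14]. No result of these papers is needed in the proofs.

*Notations.* We write $[n]=\{1,\dots,n\}$ and $\Delta r(t)=r(t)-r(t-1)$. The symbol $\lfloor x\rceil$ denotes a nearest integer to $x$. "Eventually" means for all sufficiently large $t$.

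## II. PROBLEM FORMULATION

### A. System Model

The agents are the vertices of a finite undirected graph $\Gamma=(\mathcal V,\mathcal E)$. They are divided into trusted agents $\mathcal V_T$, ordinary agents $\mathcal V_O$ and adversarial agents $\mathcal V_A$. Adversarial agents are Byzantine: they may send arbitrary, and different, messages to their neighbours. The *good* agents are $\mathcal V_G=\mathcal V_T\cup\mathcal V_O$. Let $m=|\mathcal V_T|\ge1$ and $N=|\mathcal V_G|$, and let $\mathcal T_i$ be the set of trusted neighbours of $i$.

**Assumption 1.** $\mathcal V_T$ is a connected dominating set: it induces a connected subgraph, and $\mathcal T_i\neq\emptyset$ for all $i\notin\mathcal V_T$.

**Definition 1 (Mean distance).** For $j\in\mathcal V_T$, let $d_{ij}$ be the length of a shortest path from $j$ to $i$ on which every agent, except possibly $i$, is trusted. Set

$$\mu_i=\frac1m\sum_{j\in\mathcal V_T}d_{ij},\qquad \nu=\min_{i\in\mathcal V_T}\mu_i .$$

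### B. Resilient Dynamic Average Consensus

A good agent $i$ knows its label, $\mathcal T_i$, $m$, $\theta$ and the round number. In round $t=0,1,\dots$ it

- measures $r_i(t)\in\mathbb R$ and reads its neighbours' messages of round $t-1$;
- outputs an estimate $x_i(t)$ of $\bar r(t)=\frac1m\sum_{j\in\mathcal V_T}r_j(t)$;
- broadcasts one message, the same to all its neighbours.

The estimate $x_i(t)$ is called $x_i(t+1)$ in [7]. All algorithms in this paper are deterministic, and outputs and messages may depend on an agent's whole history. In a *$b$-bit algorithm*, the messages of good agents lie in $\{0,1\}^b$.

**Assumption 2.** For a constant $\theta>0$, we have $|\Delta r_i(t)-\Delta r_j(t)|\le\theta$ for all $i,j\in\mathcal V_G$ and $t\ge1$.

Neither the initial values nor the common drift of the signals is bounded.

**Definition 2 (Worst-case error).** For a given algorithm, $\epsilon_i$ is the supremum of $\limsup_{t\to\infty}|x_i(t)-\bar r(t)|$. The supremum is over all sets $\mathcal V_A\subseteq\mathcal V\setminus(\mathcal V_T\cup\{i\})$, all adversarial behaviours, and all signals satisfying Assumption 2.

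## III. RESULTS

### A. Algorithm

The algorithm computes a delayed average on a tree. It then estimates the increments missing from this average by the midpoint of the largest and smallest recent increments. Extremes are unaffected by duplicates, so they can travel along all shortest paths at once.

Let $c$ be the trusted agent of least label with $\mu_c=\nu$. Put $h_i=d_{ic}$ and $\tau_{ij}=h_i+h_j$. The parent $\pi(i)$ of a good agent $i\ne c$ is its trusted neighbour of least label with $h_{\pi(i)}=h_i-1$. For trusted $v$, let $S_v$ consist of $v$ and its trusted descendants. Fix an integer $q\ge2$ and set

$$\delta=\theta/q,\qquad Q=2q+3,\qquad B=\lfloor\nu/q\rfloor+1,\qquad H=q^2B.$$

Thus $B-1\le\nu/q$ and $H\ge q\nu$.

**Algorithm 1.** The following steps run in parallel. Messages from untrusted agents are ignored.

*Step 0 (Learning the trusted graph).* Each trusted agent uses one bit per round to forward, once each, the records $(j,\mathcal T_j)$ it knows, starting with its own. It uses a prefix-free code whose words begin with $1$, and sends $0$ when idle. A good agent is *ready* once it holds $m$ records, since it can then compute all the quantities above. Until then it stores its history, and uses zeros for the symbols of Steps 2 and 3. By Assumption 1, all good agents become ready in finite time.

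*Step 1 (Local increments).* Each good agent computes $\psi_i(t)=\lfloor\Delta r_i(t)/\delta\rceil$, with $\psi_i(t)=0$ for $t\le0$. Each trusted $v$ broadcasts $\psi_v(t)\bmod Q$. A good neighbour $i$ recovers $\psi_v(t)$ exactly, because $|\psi_v(t)-\psi_i(t)|\le q+1$.

*Step 2 (Delayed average).* Suppose a trusted agent $v$ holds an approximation $\tilde y(t)$ of a target $y(t)=\sum_{j\in\mathcal V_T}w_jr_j(t-\lambda_j)$. The weights $w_j\ge0$ sum to one, and they and the integer delays $\lambda_j\ge0$ are determined by the trusted graph. To *stream* $\tilde y$, agent $v$ sets $\hat y(0)=0$ and

$$\hat y(t)=\hat y(t-1)+\delta\sum_jw_j\psi_v(t-\lambda_j)+\delta\sigma(t). \tag{2}$$

It chooses $\sigma(t)\in\{-q-1,\dots,q+1\}$ to minimize $|\hat y(t)-\tilde y(t)|$, and broadcasts $\sigma(t)$. Before $v$ is ready, (2) is understood with $\sigma(t)=0$. Every ready good neighbour can compute $\hat y(t)$ in round $t+1$ from its stored history.

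Each trusted $v$ streams two sequences, $\tilde y_v$ and $\tilde z_v$. The targets, for trusted $v$ and good $i$, are

$$y_v(t)=\frac1{|S_v|}\sum_{j\in S_v}r_j(t-h_j+h_v),\qquad z_i(t)=\frac1m\sum_{j\in\mathcal V_T}r_j(t-\tau_{ij}).$$

Their approximations are

$$\tilde y_v(t)=\frac1{|S_v|}\Big(r_v(t)+\sum_{v'\in\mathcal V_T:\,\pi(v')=v}|S_{v'}|\,\hat y_{v'}(t-1)\Big), \tag{3}$$

$$\tilde z_c(t)=\tilde y_c(t),\qquad \tilde z_i(t)=\hat z_{\pi(i)}(t-1)\quad(i\ne c). \tag{4}$$

*Step 3 (Extremes of recent increments).* For $s=B,2B,\dots$, *block $s$* consists of the rounds $s-B+1,\dots,s$. Put

$$R_i(s)=r_i(s)-r_i(s-B),\qquad a_i(s)=\lfloor R_i(s)/(B\delta)\rceil .$$

In round $s$, each good agent $i$ starts a running maximum and a running minimum for this block, both equal to $a_i(s)$. In rounds $s,\dots,s+H-1$, trusted agents broadcast both modulo $Q$. In rounds $s+1,\dots,s+H$, good agents decode the values received and update their extremes before any broadcast. Agent $i$ decodes a residue as the integer within $q+1$ of $a_i(s)$. Let $g_i(s,t)$ be $B\delta$ times the midpoint of its two extremes in round $t$.

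*Step 4 (Output).* If $d_{ij}\le H$, let $\mathcal B_{ij}(t)$ be the set of blocks contained in $(t-\tau_{ij},\,t-d_{ij}]$. Otherwise let it be empty. Agent $i$ outputs

$$x_i(t)=\tilde z_i(t)+\frac1m\sum_{j\in\mathcal V_T}\Big[r_i(t)-r_i(t-\tau_{ij})+\sum_{s\in\mathcal B_{ij}(t)}\big(g_i(s,t)-R_i(s)\big)\Big]. \tag{5}$$

In the finitely many rounds in which (5) cannot be evaluated, it outputs $r_i(t)$.

At most $q^2$ blocks are being broadcast in any round, and the round number identifies them. A message therefore consists of one bit and $2q^2+3$ symbols with $Q$ values each. Its length is

$$b(q)=1+(2q^2+3)\lceil\log_2(2q+3)\rceil .$$

### B. Results

We first record the accuracy of Steps 2 and 3, and the benchmark for unlimited messages. Both statements are proved in the Appendix.

**Lemma 1.** Under Assumptions 1 and 2, every good agent $i$ running Algorithm 1 eventually satisfies

- A1) $|\tilde z_i(t)-z_i(t)|\le\frac\delta2(h_i+\nu)$;
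- A2) $|g_i(s,t)-R_j(s)|\le(\frac12+\frac1q)B\theta$ for all $j\in\mathcal V_T$ and $s\in\mathcal B_{ij}(t)$.

**Proposition 1.** Under Assumption 1, every algorithm has $\epsilon_i\ge\theta\mu_i$ for all $i$. With unlimited messages, one algorithm attains equality for all $i$.

Our main results are the next two theorems.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $q\ge2$ be an integer. Algorithm 1 is a $b(q)$-bit algorithm. For any initial signal values and any number of Byzantine agents, it eventually satisfies

$$|x_i(t)-\bar r(t)|\le\Big(1+\frac4q\Big)\theta\,(\mu_i+\nu)\qquad\text{for all } i\in\mathcal V_G. \tag{6}$$

**Theorem 2.** For all integers $b,L\ge1$ and $K\ge0$, there is a connected network of trusted agents with $\nu\le L+2$ and the following property. For every $b$-bit algorithm, even one designed for this network, some agent $i$ has

$$\mu_i\le L+K+2\qquad\text{and}\qquad\epsilon_i\ge\theta(2L+K).$$

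In particular, $\epsilon_i\ge\theta(\mu_i+\nu-4)$.

**Corollary 1.** Define

$$\kappa(b)=\sup_{(\Gamma,\mathcal V_T)}\ \inf_{b\text{-bit algorithms}}\ \max_{i\in\mathcal V_T}\frac{\epsilon_i}{\theta\mu_i},$$

where the networks satisfy Assumption 1 and $m\ge2$. Then $\kappa(b)\ge2$ for every $b\ge1$, and $\kappa(b)\le2+O(\sqrt{(\log b)/b})$ as $b\to\infty$.

*Proof.* Theorem 2 with $K=0$ gives $\kappa(b)\ge2L/(L+2)$ for every $L$. Trusted agents have $\nu\le\mu_i$, so Theorem 1 gives $\kappa(b)\le2+8/q$ whenever $b(q)\le b$. ∎

**Remark 1.** Connectivity gives $\mu_i\le(m-1)/2$ for trusted agents, and hence $\mu_i\le(m+1)/2$ for ordinary agents. In both cases $\mu_i+\nu\le N-1$. So even the crudest form of (6) removes $e_0$ from (1) and replaces $\alpha^{1-N(N+1)/2}$ by $4/q$. For $N\ge2$ the replaced term is at least $2^{N(N+1)/2-1}\ge4$, so (6) is always strictly smaller than (1).

**Remark 2.** One bit per round suffices for an error of the same order. Take $q=2$, so that $b(q)=34$. Run Algorithm 1 on the samples $r_i(34k)$, with constant $34\theta$, and spread each message over 34 rounds. Between samples, each agent adds its own increments to its last output. The error is eventually at most $102\,\theta(\mu_i+\nu)+33\,\theta$.

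**Remark 3.** An ordinary agent may have $\mu_i<\nu$, so Corollary 1 is stated for trusted agents. The largest error over all good agents is also within a factor $2+8/q$ of its optimum, since $\nu\le\max_i\mu_i$. Our proof that $2$ is sharp concerns individual agents, not this maximum. The networks of Theorem 2 depend on $b$ and have very large size and degree.

The proof of Theorem 2 needs one more result, also proved in the Appendix. A *$k$-cover* of $[n]$ is a family of $k$-element subsets whose union is $[n]$.

**Proposition 2.** For every integer $k\ge2$ and every $\gamma\in(0,1)$ there is $n=n(k,\gamma)\ge k$ with the following property. For each $k$-element set $u\subseteq[n]$, let $f_u$ be a map on $\{0,1\}^u$ taking fewer than $2^k$ values. Then there are words $\phi^0,\phi^1\in\{0,1\}^n$ and a $k$-cover $C$ such that

- B1) $f_u(\phi^0|_u)=f_u(\phi^1|_u)$ for all $u\in C$;
- B2) $(\phi^0(j),\phi^1(j))=(0,1)$ for at least $(1-\gamma)n$ indices $j$.

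*Proof of Theorem 1.* Fix a good agent $i$ and a large $t$. Concatenating paths gives $d_{ij}\le h_i+h_j$ and $h_i\le d_{ij}+h_j$ for every trusted $j$. The mean of $h_j$ over $\mathcal V_T$ is $\nu$. Hence

$$0\le\tau_{ij}-d_{ij}\le2h_j,\qquad h_i\le\mu_i+\nu. \tag{7}$$

Compare (5) with the identity

$$\bar r(t)=z_i(t)+\frac1m\sum_{j\in\mathcal V_T}\big[r_j(t)-r_j(t-\tau_{ij})\big].$$

The $j$-th bracket spans $\tau_{ij}$ rounds. By A2, each block of $\mathcal B_{ij}(t)$ contributes an error of at most $(\frac12+\frac1q)B\theta$. By Assumption 2, each remaining round contributes at most $\theta$. With A1, this gives

$$|x_i(t)-\bar r(t)|\le\frac\theta{2q}(h_i+\nu)+\frac\theta m\sum_jE_j, \tag{8}$$

where

$$E_j=\tau_{ij}-\Big(\frac12-\frac1q\Big)B\,|\mathcal B_{ij}(t)|\le\tau_{ij}.$$

*Case I* [$h_i\le H$]. If $d_{ij}\ge h_i$, then $E_j\le\tau_{ij}\le d_{ij}+h_j$. Otherwise $d_{ij}\le H$, and the blocks of $\mathcal B_{ij}(t)$ contain all but at most $2(B-1)$ of the rounds in $(t-\tau_{ij},t-d_{ij}]$. By (7),

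$$E_j\le d_{ij}+\Big(\frac12+\frac1q\Big)(\tau_{ij}-d_{ij})+B-1\le d_{ij}+\Big(1+\frac2q\Big)h_j+\frac\nu q .$$

The last bound therefore holds for every $j$, and $\frac1m\sum_jE_j\le\mu_i+(1+3/q)\nu$.

*Case II* [$h_i>H$]. Now $\nu\le h_i/q$, so by (7),

$$\frac1m\sum_jE_j\le h_i+\nu\le\Big(1+\frac1q\Big)(\mu_i+\nu).$$

In both cases the second term of (8) is at most $(1+3/q)\theta(\mu_i+\nu)$. By (7), the first is at most $\theta(\mu_i+\nu)/q$. Adding them gives (6). ∎

*Proof of Theorem 2.* We build a layered network in which the selected agents at level $\ell$ cannot tell their neighbours anything about a family of inputs before round $3\ell$.

**1) The network.** Put $\gamma=1/(4L^2)$ and $D=L+K+1$. For $p=L,L-1,\dots,1$, in this order, define

$$W_p=\prod_{p'=p+1}^{L}k_{p'}\binom{n_{p'}}{k_{p'}},\qquad k_p=3LbW_p+1,\qquad n_p=n(k_p,\gamma).$$

Below, $j_p$ denotes an element, $u_p$ a $k_p$-element subset, and $C_p$ a $k_p$-cover of $[n_p]$.

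The agents occupy levels $0,\dots,D$. An agent at level $\ell$ has a *name* with $L$ coordinates, whose $p$-th coordinate is

$$\begin{cases}
j_p&\text{if }\ell=0,\\
(j_p,u_p)\text{ with }j_p\in u_p&\text{if }0<\ell<p,\\
u_p&\text{if }\ell=p,\\
C_p&\text{if }\ell>p.
\end{cases}$$

At each positive level there is one agent for each possible name. Agents at level $0$ are called *sources*. Each name at level $0$ is shared by the same number of sources. We take this number so large that the fraction $\rho$ of non-sources is at most $1/(4D)$.

Edges join consecutive levels only. Two agents in consecutive levels are adjacent exactly when:

- every symbol $j_p$, $u_p$ or $C_p$ present in both names has the same value in both;
- $j_1\in u_1$, if the levels are $0$ and $1$;
- $u_\ell\in C_\ell$, if the levels are $\ell$ and $\ell+1$ with $1\le\ell\le L$.

Consequently, along a walk, $j_p$ is constant while the level is below $p$. The set $u_p$ is constant while the level lies in $[1,p]$, and $C_p$ is constant while the level is above $p$.

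An agent $(C_1,\dots,C_L)$ at a level $\ell>L$ is at distance exactly $\ell$ from every source $(j_1,\dots,j_L)$. To obtain a path, choose $u_p\in C_p$ containing $j_p$ for each $p$. Also, every non-source has a neighbour one level lower, so it is within distance $D$ of a source. Thus the network is connected, and agents at a level $\ell>L$ have mean distance at most $\ell+\rho D\le\ell+1$. This gives $\nu\le L+2$, and $\mu_i\le L+K+2$ at level $D$.

**2) Inputs and chains.** Fix a $b$-bit algorithm and any finite initial history of signals satisfying Assumption 2. Renumber the subsequent rounds $0,1,\dots$. An *input* is a map $\xi:[n_1]\times\dots\times[n_L]\to\{0,1\}$. Under input $\xi$, each source with name $\mathbf j$ has increment $\theta\xi(\mathbf j)$ in rounds $0,\dots,2L-1$. All other increments from round $0$ on are zero.

Suppose the message or output of an agent $v$ in round $t$ differs under two inputs. Then either $v$ is a source on which the inputs differ, or a neighbour's message differed in an earlier round. Iterating gives a *chain*: a walk $v_0,\dots,v_e=v$ with rounds $0\le t_0<\dots<t_e=t$, such that

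- $v_0$ is a source on which the inputs differ;
- the message of $v_a$ in round $t_a$ differs for every $a<e$.

**3) The induction.** For $\ell=1,\dots,L$ we will choose a $k_\ell$-cover $C_\ell^*$ and words $\phi_\ell^0,\phi_\ell^1\in\{0,1\}^{n_\ell}$. For a binary function $\beta$ of $(j_{\ell+1},\dots,j_L)$, define

$$(\Phi_\ell\beta)(j_\ell,\dots,j_L)=\phi_\ell^{\,\beta(j_{\ell+1},\dots,j_L)}(j_\ell).$$

Let $\mathcal F_0$ be the set of all inputs, and let $\mathcal F_\ell$ be the set of inputs of the form $\Phi_1\cdots\Phi_\ell\beta$. Then $\mathcal F_\ell\subseteq\mathcal F_{\ell-1}$. An agent at level $\ell$ is *selected* if its covers are $C_1^*,\dots,C_{\ell-1}^*$ and $u_\ell\in C_\ell^*$. We make the choices so that the following holds.

> $(P_\ell)$ The messages of each selected agent at level $\ell$ in rounds $t<3\ell$ are the same for all inputs in $\mathcal F_\ell$.

Assume $(P_1),\dots,(P_{\ell-1})$. Let $v$ be an agent at level $\ell$ with covers $C_1^*,\dots,C_{\ell-1}^*$ and $u_\ell=u$. Let $\Sigma(v)$ be the set of sources that have $j_\ell\in u$ and the same $j_{\ell+1},\dots,j_L$ as $v$.

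*Claim.* If two inputs in $\mathcal F_{\ell-1}$ agree on $\Sigma(v)$, then $v$ sends the same messages under both in rounds $t<3\ell$.

To prove the Claim, take a chain for these inputs that ends at $v$ in round $t$. We show that $t\ge3\ell$. First,

$$\text{for }0\le p<\ell,\text{ the last visit to level }p\text{ occurs in a round}\ \ge3p. \tag{9}$$

This is trivial for $p=0$. For $p\ge1$, the walk stays above level $p$ after that visit, so the next agent carries $C_1^*,\dots,C_p^*$. By the edge rule, the visited agent is selected. Its message differs, so (9) follows from $(P_p)$.

*Case I* [the chain visits level $\ell+1$]. Fix such a visit, and let $p\le\ell$ be the lowest level reached after it. If $p=0$, then $t\ge2(\ell+1)+\ell$. If $p\ge1$, the last visit to level $p-1$ precedes the fixed visit. From there the walk climbs to $\ell+1$, descends to $p$, and ends at $\ell$. By (9),

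$$t\ge3(p-1)+(\ell+2-p)+(\ell+1-p)+(\ell-p)=3\ell .$$

*Case II* [the chain stays at levels $\le\ell$]. Then $j_{\ell+1},\dots,j_L$ never change. After the last visit to level $0$, the symbol $u_\ell$ is constantly $u$. The last source visited therefore has $j_\ell\in u$. The first source lies outside $\Sigma(v)$, so it has $j_\ell\notin u$. To change $j_\ell$, the walk must reach level $\ell$ between these two sources. It thus visits levels $0,\ell,0,\ell$ in this order, and $t\ge3\ell$. The Claim is proved.

We now make the choices at level $\ell$. For a $k_\ell$-element set $u$ and $\zeta\in\{0,1\}^u$, let $\beta_\zeta(j_\ell,\dots,j_L)$ equal $\zeta(j_\ell)$ if $j_\ell\in u$, and $0$ otherwise. Put $\xi_\zeta=\Phi_1\cdots\Phi_{\ell-1}\beta_\zeta\in\mathcal F_{\ell-1}$.

Exactly $W_\ell$ agents at level $\ell$ have covers $C_1^*,\dots,C_{\ell-1}^*$ and $u_\ell=u$. Let $f_u(\zeta)$ list their messages in rounds $0,\dots,3\ell-1$ under $\xi_\zeta$. This map takes at most $2^{3\ell bW_\ell}<2^{k_\ell}$ values. Let $\phi_\ell^0,\phi_\ell^1,C_\ell^*$ be given by Proposition 2.

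Take a selected agent $v$ with $u_\ell=u$. On $\Sigma(v)$, every input in $\mathcal F_\ell$ agrees with $\xi_\zeta$ for $\zeta=\phi_\ell^0|_u$ or for $\zeta=\phi_\ell^1|_u$. By the Claim, the messages of $v$ before round $3\ell$ are its entries in $f_u(\zeta)$. By B1, they are the same in both cases. This proves $(P_\ell)$.

**4) Two indistinguishable executions.** For $\ell=L$, the function $\beta$ is a single bit. Let $\xi^0,\xi^1\in\mathcal F_L$ be the corresponding inputs. By B2, $(\xi^0,\xi^1)=(0,1)$ on a fraction at least $(1-\gamma)^L\ge1-L\gamma$ of the sources. The mean of $\xi^1-\xi^0$ over the sources is therefore at least $1-2L\gamma=1-1/(2L)$.

Let $i$ be the agent $(C_1^*,\dots,C_L^*)$ at level $D$, and put $t^*=3L+K$. In any chain for $\xi^0,\xi^1$ ending at $i$, the last agent at level $L$ is selected. By $(P_L)$, the chain ends no earlier than round $3L+K+1$. Hence $x_i(t^*)$ is the same under both inputs.

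Now change the increments of all sources in the $D$ rounds $2L,\dots,t^*$. Make them $-\theta$ in the execution with $\xi^0$, and $+\theta$ in the execution with $\xi^1$. Both executions satisfy Assumption 2. Every source is at distance $D$ from $i$, so $x_i(t^*)$ is unaffected. The two values of $\bar r(t^*)$ differ by at least

$$(1-\rho)\,\theta\,(2L-1+2D)=2(1-\rho)\,\theta\Big(2L+K+\frac12\Big)\ge2\theta(2L+K).$$

In one of the two executions, the error of $i$ is at least $\theta(2L+K)$.

Take that execution up to round $t^*$ as the new initial history, and repeat the argument indefinitely. This defines one family of signals satisfying Assumption 2. Level $D$ is finite, so one of its agents has error at least $\theta(2L+K)$ infinitely often. ∎

## IV. NUMERICAL EXAMPLES

The following values are computed from formulas, not from simulations.

The first example in [7] has $m=3$ and $N=7$. There $\alpha\le1/3$, so (1) exceeds $4\times10^{13}\,\theta$. Three connected trusted agents give $\nu=2/3$ and $\mu_i\le2$. With $q=2$, that is, with 34 bits per message, (6) is at most $8\theta$.

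The gain is not only a matter of analysis. Let the trusted agents form a cycle of even length $m\ge4$ with Laplacian $\mathcal L$. Their ResDAC update is $x(t+1)=(I-\mathcal L/m)x(t)+\Delta r(t)$. Take zero initial states and $r_j(t)=\frac{\theta t}2\cos(2\pi j/m)$. Then $\bar r(t)=0$, and $\Delta r(t)$ is an eigenvector of $\mathcal L$ with eigenvalue $4\sin^2(\pi/m)$. The error of agent $m$ converges to

$$\frac{\theta m}{8\sin^2(\pi/m)}\ge\frac{\theta m^3}{8\pi^2}.$$

On this cycle $\mu_i=\nu=m/4$. For $m=100$, the error of ResDAC exceeds $12000\,\theta$. Algorithm 1 with $q=2$ guarantees $150\,\theta$ at every trusted agent, and the optimum with unlimited messages is $25\,\theta$.

## V. CONCLUSION

With a trusted connected dominating set and a known bound $\theta$, deterministic constant-size broadcasts achieve an error arbitrarily close to $\theta(\mu_i+\nu)$ against any number of Byzantine agents. The additional term $\theta\nu$ is essentially unavoidable on some networks, which makes $2$ the sharp factor for individual trusted agents. The sharp factor for the largest error in the network, and the sharp factor for networks of bounded degree, are not determined here.

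## APPENDIX

### A. Proof of Lemma 1

Consider a stream (2) for which eventually $|\tilde y(t)-y(t)|\le e$. We show that eventually

$$|\hat y(t)-y(t)|\le e+\delta/2. \tag{10}$$

Put $E(t)=\hat y(t)-y(t)$ and let $t$ be large. By Assumption 2 and rounding,

$$\Big|\Delta y(t)-\delta\sum_jw_j\psi_v(t-\lambda_j)\Big|\le\theta+\delta/2 .$$

If $|\hat y(t)-\tilde y(t)|\le\delta/2$, then $|E(t)|\le e+\delta/2$. If $\hat y(t)<\tilde y(t)-\delta/2$, then $\sigma(t)=q+1$, so $\delta\sigma(t)=\theta+\delta$. In that case

$$E(t-1)+\delta/2\le E(t)\le e .$$

The case $\hat y(t)>\tilde y(t)+\delta/2$ is symmetric. In all cases,

$$|E(t)|\le\max\{e+\delta/2,\ |E(t-1)|-\delta/2\},$$

which gives (10) after finitely many rounds.

The targets $y_v$ and $z_i$ satisfy (3) and (4) with the tildes and hats removed. Induction from the leaves, using (10), gives eventually

$$|S_v|\,|\tilde y_v(t)-y_v(t)|\le\frac\delta2\sum_{j\in S_v}(h_j-h_v).$$

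At the root the error is thus at most $\delta\nu/2$. By (10), each of the $h_i$ links from $c$ to $i$ adds at most $\delta/2$. This proves A1.

For large $t$, every block in $\mathcal B_{ij}(t)$ begins after all good agents are ready. For such a block $s$, the integers $a_j(s)$ of any two good agents differ by at most $q+1$. By induction on the rounds, every transmitted extreme is one of these integers and is decoded correctly. In round $t$, agent $i$ therefore holds the extremes over

$$\{i\}\cup\{j\in\mathcal V_T:\ d_{ij}\le\min(t-s,H)\}.$$

If $s\in\mathcal B_{ij}(t)$, this set contains $j$, so the midpoint is within $(q+1)/2$ of $a_j(s)$. Hence

$$|g_i(s,t)-R_j(s)|\le B\delta\Big(\frac{q+1}2+\frac12\Big)=\Big(\frac12+\frac1q\Big)B\theta ,$$

which is A2. ∎

### B. Proof of Proposition 1

Let the trusted agents forward all trusted measurements they know. Agent $i$ can then eventually output

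$$\frac1m\sum_{j\in\mathcal V_T}\big[r_j(t-d_{ij})+r_i(t)-r_i(t-d_{ij})\big].$$

By Assumption 2, its error is at most $\theta\mu_i$.

For the lower bound, let all untrusted agents other than $i$ be adversarial and send a fixed message. Given any admissible history up to round $s$, put $t=s+m$, and note that $d_{ij}\le m$. In one continuation, each trusted $j$ has increment $+\theta$ in the rounds of $(t-d_{ij},t]$. In the other, these increments are $-\theta$. All remaining increments after round $s$ are zero.

Both continuations satisfy Assumption 2, and no difference between them reaches $i$ by round $t$. The two values of $\bar r(t)$ differ by $2\theta\mu_i$, so one continuation has error at least $\theta\mu_i$. Repeating from that continuation produces such an error infinitely often. ∎

### C. Proof of Proposition 2

Put $\Lambda=\lceil2k/\gamma\rceil$, $n_0=k+\Lambda k4^k$ and $n=\lceil2n_0/\gamma\rceil$.

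Each $f_u$ takes the same value at two distinct words $\zeta_u^0,\zeta_u^1$. Order them so that some $j(u)\in u$ has $\zeta_u^0(j(u))=0$ and $\zeta_u^1(j(u))=1$. Call $u\setminus\{j(u)\}$ the *core* of $u$. The *type* of $u$ is its core together with the restrictions of the two words to the core.

Let $X\subseteq[n]$ with $|X|\ge n_0$. Its $\binom{|X|}k$ subsets of size $k$ have at most $\binom{|X|}{k-1}4^{k-1}$ types. Some type therefore occurs at least

$$\frac{|X|-k+1}{k4^{k-1}}\ge\Lambda$$

times. Choose $\Lambda$ sets $u$ of this type. They share a core and have distinct elements $j(u)$. We may thus consistently set $\phi^0|_u=\zeta_u^0$ and $\phi^1|_u=\zeta_u^1$ for all of them. Add these sets to $C$, and delete their union, of size $k-1+\Lambda$, from $X$.

Start with $X=[n]$ and $C=\emptyset$, and repeat this step until $|X|<n_0$. At least $n_0-(k-1+\Lambda)\ge k$ elements remain. Set $\phi^0=\phi^1=0$ on them, and add all their $k$-element subsets to $C$. Then $C$ is a $k$-cover satisfying B1.

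There were at most $n/\Lambda$ steps. Every index outside the chosen cores and the final set $X$ has $(\phi^0(j),\phi^1(j))=(0,1)$. The exceptions number at most $kn/\Lambda+n_0\le\gamma n$, which proves B2. ∎

## REFERENCES

[1] D. P. Spanos, R. Olfati-Saber, and R. M. Murray, "Dynamic consensus for mobile networks," *IFAC World Congress*, 2005.

[2] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, no. 2, 2010.

[3] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, vol. 39, no. 3, 2019.

[4] M. Iqbal, Z. Qu, and A. Gusrialdi, "Resilient dynamic average-consensus of multiagent systems," *IEEE Control Systems Letters*, vol. 6, 2022.

[5] L. Yuan and H. Ishii, "Dynamic leader-follower consensus with adversaries: A multi-hop relay approach," arXiv:2511.19327, 2025.

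[6] W. Abbas, Y. Vorobeychik, and X. Koutsoukos, "Resilient consensus protocol in the presence of trusted nodes," *International Symposium on Resilient Control Systems*, 2014.

[7] S. Bhattacharyya and R. K. Kalaimani, "Resilient dynamic average consensus based on trusted agents," arXiv:2303.08171, 2023.

[8] R. T. Wong, "Worst-case analysis of network design problem heuristics," *SIAM Journal on Algebraic and Discrete Methods*, vol. 1, 1980.

[9] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Transactions on Automatic Control*, vol. 56, no. 2, 2011.

[10] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," arXiv:2002.11787, 2020.

[11] B. Charron-Bost, M. Függer, and T. Nowak, "Fast, robust, quantizable approximate consensus," *ICALP*, 2016.

[12] N. Alon, Y. Matias, and M. Szegedy, "The space complexity of approximating the frequency moments," *Journal of Computer and System Sciences*, vol. 58, 1999.

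[13] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *Journal of the London Mathematical Society*, vol. 35, 1960.

[14] C. Gavoille and M. Gengler, "Space-efficiency for routing schemes of stretch factor three," *Journal of Parallel and Distributed Computing*, vol. 61, 2001.
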